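# Learning the Global Minimum of the Error Entropy in Polynomial Time at a Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum error entropy principle leads to a non-convex problem. Existing guarantees for its kernel gradient descent implementation use a growing bandwidth, under which the method imitates least squares. We study a fixed bandwidth $h$, with bounded responses and predictors, and with noise that may be skewed, multimodal and dependent on the input. We show that an entropy minimizer automatically satisfies a margin condition and is determined by finitely many Fourier coefficients. This yields a polynomial time algorithm, kernel gradient descent followed by a search in fixed dimension, for the global minimum of the smoothed Rényi or Shannon error entropy. If the conditional distributions have approximation exponent $\beta\in(0,1]$ and the kernel has covering exponent $q\in(0,2)$, the expected excess entropy from $m$ observations is $O\big(m^{-\min\{1/2,\;4\beta/(6\beta+(3-\beta)q)\}}\big)$. The same holds for the unsmoothed Rényi entropy when the conditional densities are smooth. For the Rényi criterion, the rate is minimax optimal for Sobolev kernels and small $h$, and the degree of the running time is at most $h^{-1-o(1)}$. For compactly supported windows, the Exponential Time Hypothesis forces degree $h^{-1+o(1)}$ for the underlying optimization problem.

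## 1 Introduction

Information theoretic learning trains models with entropies and divergences where classical statistics would use variances [18]. Its main instance in regression is the minimum error entropy (MEE) principle. Given an input $X$ and a response $Y$, one seeks a predictor $f$ whose error $E=Y-f(X)$ has the smallest entropy. This may be Rényi's quadratic entropy $-\log\int p_E^2$ or Shannon's entropy $-\int p_E\log p_E$. In practice the density $p_E$ is replaced by a Parzen estimate with bandwidth $h$, and the resulting risk is minimized by gradient descent.

Hu, Wu and Zhou [11] obtained convergence rates for this algorithm in a reproducing kernel Hilbert space. Their bandwidth grows like a power of the sample size. The risk is then a perturbation of the pairwise squared loss, and the limit is the regression function $f^*(x)=\mathbf E[Y|X=x]$. They note that applications use moderate or small bandwidths, and they identify non-convexity as the main obstacle to the analysis. At such bandwidths $f^*$ need not minimize the entropy if the noise depends on $X$ [7]. An exact minimizer of the empirical entropy is entropy consistent [7], but that result offers no way to compute it. This leaves a basic question: can the minimum of the error entropy be learned efficiently, and at what rate?

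Local search faces a real obstruction. Let $X$ take two equally likely values. Put $Y=0$ at the first, and $Y=-1,0,1$ with probabilities $\frac25,\frac15,\frac25$ at the second. Take a Gaussian window with $h\le\frac14$. Then $f^*=0$, the starting point of the algorithms in [11], is a local minimizer of the smoothed Rényi entropy, strict up to constant shifts. It is not a global one.

The purpose of this paper is to answer the question for bounded responses and predictors, under approximation and capacity conditions of the type used in [11]. The noise need not be independent, symmetric or unimodal. The key step compares a minimizer $g$ with $\max(f,g)$ and $\min(f,g)$. This shows that global optimality itself implies a margin condition. The margin condition improves the learning rate, and it turns the problem into a contraction outside a fixed number of low frequencies.

Section 2 describes the algorithm and states the results. Section 3 establishes the structure of entropy minimizers, Section 4 proves the convergence rate, and Section 5 proves the lower bounds.

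## 2 Algorithm and main results

We first present the algorithm and our theorems, and then relate them to earlier work.

### 2.1 The algorithm and its convergence

Let $\mathcal X$ be a compact subset of a Euclidean space and $\rho$ a probability measure on $\mathcal X\times[-1,1]$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$, with $m\ge12$. Fix $M\ge1$, and put $L=M+1$ and $I=[-L,L]$. Let $\mathcal F_M$ be the set of **all** measurable functions $f:\mathcal X\to[-M,M]$. We write $\mu_f$ for the law of $Y-f(X)$ and $\|\cdot\|_p$ for the norm of $L^p_{\rho_{\mathcal X}}$.

We maximize $\Phi(\mu_f)$ over $\mathcal F_M$, where $\Phi$ is one of three criteria.

**(R) Rényi entropy with bandwidth $h>0$.** Here $\Phi(\mu)=\iint G_h(e-e')\,d\mu(e)d\mu(e')$ with $G_h(u)=G_1(u/h)$. The window $G_1$ is an even, positive definite Schwartz function, nonincreasing on $[0,\infty)$, with $G_1(0)=1$. The Gaussian $e^{-u^2/2}$ qualifies, as does the normalized self-convolution of a smooth, even, unimodal bump. The empirical risk of [11] is $-h^2\Phi$ at the empirical law of the errors.

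**(S) Shannon entropy with bandwidth $h>0$.** Here $\Phi(\mu)=\int p_\mu\log p_\mu$, where $p_\mu=\phi_h*\mu$ and $\phi_h$ is the $N(0,h^2)$ density.

**(R$_0$) Unsmoothed Rényi entropy.** Here $\Phi(\mu_f)=\int p_E^2$. For this criterion we always assume that $\rho(\cdot|x)$ has a density in $C^6(\mathbb R)$ whose sixth derivative is bounded by a known constant $B$.

Put
$$\Phi^*=\sup_{f\in\mathcal F_M}\Phi(\mu_f),\qquad \mathcal E(f)=\Phi^*-\Phi(\mu_f).$$
For (S), $\mathcal E(f)$ is the excess entropy. For the Rényi criteria it equals the excess entropy up to constant factors, because $\Phi(\mu_f)$ is bounded away from $0$ and $\infty$. For (R) with the Gaussian window, the restriction to $\mathcal F_M$ is immaterial once $M$ exceeds a constant depending on $h$ (Proposition 6).

Let $\omega_j=\pi j/(4L)$ and $\chi_j(\mu)=\int \mathrm e^{\mathrm i\omega_je}d\mu(e)$. For a probability measure $\mu$ on $I$, the derivative of $\Phi$ at $\mu$ is represented by a *template*
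$$w_\mu(e)=\text{const}+\operatorname{Re}\sum_{j\ge1}\theta_j(\mu)\,\mathrm e^{\mathrm i\omega_je},\qquad e\in I.$$
To define it, fix a smooth even function $\zeta$ that equals $1$ on $[-2L,2L]$ and is supported in $(-4L,4L)$.

- For (R), $w_\mu=2G_h*\mu$ and $\theta_j(\mu)=2a_j\overline{\chi_j(\mu)}$, where $\zeta(u)G_h(u)=\sum_{j\ge0}a_j\cos(\omega_ju)$ on $[-4L,4L]$.
- For (S), $w_\mu=\phi_h*\log p_\mu$, and the $\theta_j(\mu)$ come from the Fourier series of $\zeta w_\mu$ on $[-4L,4L]$.
- For (R$_0$), $\theta_j(\mu)=\overline{\Pi_j\chi_j(\mu)}/(2L)$, where $\Pi_j$ projects $\mathbb C$ onto the disc of radius $2B\omega_j^{-6}$. We extend $\Phi$ to all $\mu$, including empirical measures, by
$$\Phi(\mu)=\frac1{8L}+\frac1{4L}\sum_{j\ge1}\big(|\chi_j(\mu)|^2-|\chi_j(\mu)-\Pi_j\chi_j(\mu)|^2\big).\tag{1}$$

The norm $\|\theta\|=\sum_j\omega_j|\theta_j|$ bounds the Lipschitz constant of a template. Lemma 5 provides constants $A,\kappa>0$ and $N\in\mathbb N$ that depend only on the criterion and on $M$. In particular, $|\theta_j(\mu)|\le Aj^{-6}$.

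**Theorem 1.** *For each of the three criteria, the supremum $\Phi^*$ is attained. If $g\in\mathcal F_M$ and $\mathcal E(g)\le\varepsilon$, then every $f\in\mathcal F_M$ satisfies*
$$\Delta_g(f):=\mathbf E\big[w_{\mu_g}(Y-g(X))-w_{\mu_g}(Y-f(X))\big]\ge\frac\kappa2\|f-g\|_1^2-2\varepsilon.\tag{2}$$
*If also $\mathcal E(f)\le\varepsilon$, then*
$$\|f-g\|_1\le\frac2\kappa\sum_{j\le N}\omega_j|\theta_j(\mu_f)-\theta_j(\mu_g)|+3\sqrt{\varepsilon/\kappa}.\tag{3}$$

For $\varepsilon=0$, inequality (2) is a margin condition with exponent one. It implies that $g(x)$ almost surely maximizes $t\mapsto\mathbf E[w_{\mu_g}(Y-t)|X=x]$. Moreover, the inputs at which some $t$ with $|t-g(x)|\ge r$ comes within $s$ of this maximum have probability at most $2s/(\kappa r^2)$. Inequality (3) says that $N$ complex numbers determine a minimizer.

Let $K$ be a Mercer kernel with $K(x,x)\le1$, and let $\mathcal H_K$ be its reproducing kernel Hilbert space. Take three disjoint subsamples of size $n=\lfloor m/3\rfloor$. Put $J=\max\{N,\lceil m^{1/16}\rceil\}$ and $S=\lceil\log_2m\rceil$.

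**Step 1: kernel gradient descent.** For each $j\le J$, start from $g_1=0$ and iterate on the first subsample:
$$g_{t+1}=g_t-\frac12\Big(\frac1n\sum_{i=1}^n\big(g_t(x_i)-\mathrm e^{\mathrm i\omega_jy_i}\big)K_{x_i}+\lambda g_t\Big),\qquad t=1,\dots,T.$$
Let $\hat c_j(x)$ be the projection of $g_{T+1}(x)$ onto the unit disc. It estimates $c_j(x)=\mathbf E[\mathrm e^{\mathrm i\omega_jY}|X=x]$. For $\theta\in\mathbb C^J$, let $f_\theta(x)$ be the smallest maximizer of
$$\hat U_\theta(x,t)=\operatorname{Re}\sum_{j\le J}\theta_j\hat c_j(x)\,\mathrm e^{-\mathrm i\omega_jt}$$
over a grid of mesh $1/m$ in $[-M,M]$.

**Step 2: iteration with frozen low frequencies.** Let $\Gamma$ be an $m^{-1/4}$-net, for $\|\cdot\|$, of the box $\{\gamma\in\mathbb C^N:|\gamma_j|\le Aj^{-6}\}$, with $O(m^{N/2})$ elements. Divide the second subsample into $S$ batches of size $\lfloor n/S\rfloor$. For each $\gamma\in\Gamma$, put $\theta^0=(\gamma,0,\dots,0)$ and
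$$\theta^s=\big(\gamma,\theta_{N+1}(\hat\mu_s),\dots,\theta_J(\hat\mu_s)\big),\qquad s=1,\dots,S.$$
Here $\hat\mu_s$ is the empirical law of the errors of $f_{\theta^{s-1}}$ on batch $s$. Keep the candidate $f^\gamma=f_{\theta^S}$.

**Step 3: selection.** Output the candidate $f_{\mathbf z}$ whose empirical error law on the third subsample has the largest value of $\Phi$.

We make two assumptions. The first is the covering number condition of [11] for the unit ball $B_1$ of $\mathcal H_K$ in $C(\mathcal X)$:
$$\log\mathcal N(B_1,\varepsilon)\le c_q\varepsilon^{-q},\qquad\varepsilon>0.\tag{4}$$
The second concerns the functions $g_\varphi(x)=\mathbf E[\varphi(Y)|X=x]$. For every $1$-Lipschitz $\varphi:[-1,1]\to[-1,1]$ we require
$$\inf_{g\in\mathcal H_K}\big\{\|g-g_\varphi\|_2^2+\lambda\|g\|_K^2\big\}\le\mathcal D_0\lambda^\beta,\qquad0<\lambda\le1.\tag{5}$$
For $\varphi(y)=y$ this is the usual approximation condition on $f^*$. Nothing is assumed about the entropy minimizer, which may be discontinuous and need not be unique.

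**Theorem 2.** *Let $\Phi$ be any of the three criteria. Assume (4) with $0<q<2$ and (5) with $0<\beta\le1$. Put*
$$\tau=m^{-\frac{2\beta}{6\beta+(3-\beta)q}},\qquad\lambda=\tau^{3/\beta},\qquad T=\Big\lceil\frac2\lambda\log\frac m\lambda\Big\rceil.$$
*Then*
$$\mathbf E[\mathcal E(f_{\mathbf z})]\le C\big(m^{-1/2}+\tau^2\big).$$
*Training, and each evaluation of $f_{\mathbf z}$, take at most $Cm^{N/2+C'}$ operations. The constant $C$ depends only on the criterion and on $M,\beta,q,\mathcal D_0,c_q$, and $C'$ depends only on $\beta,q$. For (R) with fixed $G_1$ and $M$, one can take $N=O(h^{-1-\delta})$ as $h\to0$, for any $\delta>0$.*

An operation is an arithmetic step or an evaluation of $K$, of the window, of $\zeta$ or of an elementary function. Both terms in the rate are necessary.

**Theorem 3.** *Let $0<q<2$, $0<\beta\le1$ and $\mathcal X=[0,1]$. Let $\mathcal H_K$ be the Sobolev space $H^{1/q}[0,1]$, up to equivalence of norms, so that (4) holds. Consider (R) with $G_h(\frac12)\le\frac14$, or (R$_0$) with $B$ large enough. If $\mathcal D_0$ is large enough, there is $c>0$ such that, for all large $m$, every estimator $\hat f$ with values in $\mathcal F_M$ satisfies*
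$$\sup_{\rho\text{ satisfying (5)}}\mathbf E[\mathcal E(\hat f)]\ge c\big(m^{-1/2}+\tau^2\big).$$

Finally, consider the optimization problem for (R) with $M=1$. The input is a rational $\varepsilon>0$ and a finitely supported $\rho$ with rational atoms and weights. The task is to find $f\in\mathcal F_1$ with $\mathcal E(f)\le\varepsilon$. Let $\mathfrak s$ be the input length plus $1/\varepsilon$. Steps 2 and 3, run with the exact $c_j$ and $\mu_f$ and with $m\asymp\varepsilon^{-2}$, solve this problem in $O(\mathfrak s^{N+O(1)})$ operations for fixed $h$.

**Theorem 4.** *Assume the Exponential Time Hypothesis (ETH).*

*(a) If $G_1$ has compact support, there is $c>0$ such that, for every sufficiently small fixed $h$, this problem cannot be solved in time $O(\mathfrak s^{\,c/(h\log(1/h))})$.*

*(b) For every window in (R), including the Gaussian, and every $0<\delta<1$, the problem with $h$ as part of the input cannot be solved in time $\exp(h^{-1+\delta})\,\mathfrak s^{O(1)}$.*

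### 2.2 Comparisons with the literature and discussions

The rates in [9, 10, 11] concern the recovery of $f^*$ as $h\to\infty$. The recent analysis of entropy-based deep networks in [14] assumes a symmetric noise density that does not depend on the input. The closest result for general noise is due to Fan, Hu, Wu and Zhou [7]. They prove an excess Rényi entropy of $O(m^{-1/6})$ for the exact empirical minimizer over a class that contains an entropy minimizer. For (R$_0$), Theorem 2 gives a polynomial time estimator with the optimal rate, which is $m^{-1/2}$ whenever $q\le2\beta/(3-\beta)$. The hypotheses are not nested: we need more regularity of the conditional laws, and none of the minimizer.

Margin conditions are usually imposed as assumptions, for example in classification [1], structured prediction [4] and quantization [15]. Our passage from (2) to a plug-in bound follows Audibert and Tsybakov [1]. For $\beta=1$, the term $\tau^2=m^{-2/(3+q)}$ agrees with their rate for margin exponent one under a mild density assumption, and our lower bound adapts their construction. The term $m^{-1/2}$ arises from competing optima, as in quantization [3].

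Several other ideas have precedents. Exchanging two functions for their maximum and minimum is a standard device of lattice optimization [19]. Inequality (3) is analogous to the determining modes of Foias and Prodi [8]. The exchangeability argument in Section 4 is in the spirit of [17]. Encoding constraints by overlaps of shifted signals appears in the hardness proof for multireference alignment [2]. Theorem 4(a) is also related to the parameterized hardness of norm maximization over zonotopes [5, 6].

Our algorithm differs from that of [11]. Gradient descent is applied to transformed responses, and the output need not lie in $\mathcal H_K$. Its target is the minimum entropy, so it need not estimate $f^*$. The search in Step 2 is expensive for small $h$, as Theorem 4 leads one to expect. We prove no lower bound for (S), and for the Gaussian window we prove only part (b) of Theorem 4.

## 3 Structure of entropy minimizers

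In this section we prove Theorem 1. From now on $C$ denotes a constant, independent of $m$, whose value may change. Let $W$ be the Wasserstein distance of order one. Note that $W(\mu_f,\mu_g)\le\|f-g\|_1$ and $\omega_j\le j$.

**Lemma 5.** *There are $A,\kappa>0$ and $N\in\mathbb N$, depending only on the criterion and $M$, such that the following hold for all probability measures $\mu,\mu'$ on $I$ and all $f,g\in\mathcal F_M$.*

*(i) The remainder $Q(\mu',\mu)=\Phi(\mu')-\Phi(\mu)-\int w_\mu\,d(\mu'-\mu)$ is nonnegative. If $f\ge g$ or $f\le g$, then $Q(\mu_f,\mu_g)\ge\kappa\|f-g\|_1^2$.*

*(ii) $|\theta_j(\mu)|\le Aj^{-6}$ and $|\theta_j(\mu)-\theta_j(\mu')|\le AjW(\mu,\mu')$.*

*(iii) $\sum_{j>N}\omega_j|\theta_j(\mu_f)-\theta_j(\mu_g)|\le\frac\kappa8\|f-g\|_1$.*

*For (R) and any $\delta>0$, one can take $N=O(h^{-1-\delta})$ as $h\to0$.*

*Proof.* Write $\tilde\mu$ for the characteristic function of $\mu$. If $0<\omega\le1/L$, the derivative of $\sin(\omega e)$ on $I$ is at least $\omega\cos1\ge\omega/2$. Therefore, when $f\ge g$ or $f\le g$,
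$$|\tilde\mu_f(\omega)-\tilde\mu_g(\omega)|\ge\tfrac12|\omega|\,\|f-g\|_1,\qquad|\omega|\le1/L.\tag{6}$$
In each case we prove (i), (ii) and
$$|\theta_j(\mu_f)-\theta_j(\mu_g)|\le Cj^{-5}\|f-g\|_1.\tag{7}$$
This last bound gives (iii) for large $N$.

*Case (R).* By Bochner's theorem, $G_h(u)=\int\mathrm e^{\mathrm i\omega u}d\nu(\omega)$ for a positive measure $\nu$. Its density has the form $h\,v(h\omega)$, where $v$ is continuous and $v(0)>0$. Hence $Q(\mu',\mu)=\int|\tilde\mu'-\tilde\mu|^2d\nu$, and (6) gives (i) with
$$\kappa=\frac14\int_{|\omega|\le1/L}\omega^2d\nu(\omega).$$
The coefficients $a_j$ decay faster than any power of $j$, and $|\chi_j(\mu)-\chi_j(\mu')|\le\omega_jW(\mu,\mu')$. This gives (ii) and (7).

For small $h$ we have $\kappa\ge ch$, and $r$ integrations by parts give $|a_j|\le C_rh(hj)^{-r}$, with $c$ and $C_r$ independent of $h$. Thus $\sum_{j>N}2|a_j|\omega_j^2\le\kappa/8$ for some $N=O(h^{-r/(r-3)})$. Here $r\ge4$ is arbitrary.

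*Case (S).* The remainder $Q(\mu',\mu)$ is the Kullback–Leibler divergence of $p_{\mu'}$ from $p_\mu$. By Pinsker's inequality,
$$Q(\mu',\mu)\ge\frac12\Big(\int|p_{\mu'}-p_\mu|\Big)^2\ge\frac12\mathrm e^{-h^2/L^2}\big|\tilde\mu'(1/L)-\tilde\mu(1/L)\big|^2,$$
so (6) gives (i). Next, $|\log p_\mu(u)|\le C(1+u^2)$ and
$$|\log p_\mu(u)-\log p_{\mu'}(u)|\le\frac{\sup_{e\in I}|\phi_h'(u-e)|}{\inf_{e\in I}\phi_h(u-e)}\,W(\mu,\mu')\le C\mathrm e^{C|u|}W(\mu,\mu').$$
Convolving with derivatives of $\phi_h$, we obtain $\|\zeta w_\mu\|_{C^6}\le C$ and $\|\zeta(w_\mu-w_{\mu'})\|_{C^6}\le CW(\mu,\mu')$. These imply (ii) and (7).

*Case (R$_0$).* Six integrations by parts give $|c_j(x)|\le2B\omega_j^{-6}$. Since $\chi_j(\mu_f)=\mathbf E[c_j(X)\mathrm e^{-\mathrm i\omega_jf(X)}]$, the projection $\Pi_j$ fixes $\chi_j(\mu_f)$, and (7) holds. By Parseval's identity, (1) agrees with $\int p_E^2$ at $\mu=\mu_f$. Statement (ii) holds because $\Pi_j$ is $1$-Lipschitz and maps into a disc of radius $2B\omega_j^{-6}$.

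The function $|z|^2-|z-\Pi_jz|^2$ is the maximum of $2\operatorname{Re}(\bar sz)-|s|^2$ over that disc. It is therefore convex with gradient $2\Pi_jz$, which shows that $Q\ge0$. Finally, $Q(\mu_f,\mu_g)$ is the squared $L^2$ distance between the two error densities. This equals $\frac1{2\pi}\int|\tilde\mu_f-\tilde\mu_g|^2d\omega$, and (6) completes the proof. □

Applying (i) in both directions, and then (ii), we get
$$|\Phi(\mu')-\Phi(\mu)|\le A\sum_{j\ge1}j^{-6}|\chi_j(\mu')-\chi_j(\mu)|.\tag{8}$$

*Proof of Theorem 1.* Take a maximizing sequence $f_k$ such that $\mu_{f_k}$ converges weakly to some $\mu$. By (8), $\Phi(\mu)=\Phi^*$. Let $f_\circ(x)$ be the smallest maximizer of the continuous function $t\mapsto\mathbf E[w_\mu(Y-t)|X=x]$ on $[-M,M]$. Then $f_\circ$ is measurable, and
$$\int w_\mu\,d\mu_{f_\circ}\ge\lim_k\int w_\mu\,d\mu_{f_k}=\int w_\mu\,d\mu.$$
Lemma 5(i) now gives $\Phi(\mu_{f_\circ})\ge\Phi^*$.

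To prove (2), put $f_+=\max(f,g)$ and $f_-=\min(f,g)$. Both lie in $\mathcal F_M$ and are comparable with $g$. By Lemma 5(i),
$$\varepsilon\ge\Phi(\mu_{f_\pm})-\Phi(\mu_g)\ge-\Delta_g(f_\pm)+\kappa\|f_\pm-g\|_1^2.$$
At every $x$ the values $f_+(x),f_-(x)$ are $f(x),g(x)$ in some order. Hence
$$\Delta_g(f_+)+\Delta_g(f_-)=\Delta_g(f),\qquad\|f_+-g\|_1+\|f_--g\|_1=\|f-g\|_1.$$
Adding the inequalities for $f_+$ and $f_-$ gives (2).

For (3), let $d=\|f-g\|_1$ and let $s$ be the sum in (3). We apply (2) to $(f,g)$ and to $(g,f)$, and then use Lemma 5(iii):
$$\kappa d^2-4\varepsilon\le\int(w_{\mu_g}-w_{\mu_f})\,d(\mu_g-\mu_f)\le\|\theta(\mu_g)-\theta(\mu_f)\|\,d\le\Big(s+\frac\kappa8d\Big)d.$$
Solving for $d$ proves (3). □

**Proposition 6.** *For (R) with the Gaussian window, there is $M_h$, depending only on $h$, such that $\mathcal F_{M_h}$ contains a maximizer of $\Phi(\mu_f)$ over all measurable $f$.*

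*Proof.* By truncation and dominated convergence, it suffices to show that a maximizer $f$ in any $\mathcal F_M$ can be replaced, without loss, by a function in $\mathcal F_{M_h}$. Let $\pi$ be the law of $f(X)$, and put $v_x(t)=\frac12\mathbf E[w_{\mu_f}(Y-t)|X=x]$. For $r\ge2$,
$$G_h(r+2)\,\pi([t-r,t+r])\le v_x(t)\le\pi([t-r,t+r])+G_h(r-2).$$
We have $\mathbf E[v_X(f(X))]=\Phi^*\ge\Phi(\mu_0)\ge G_h(2)$. So the upper bound gives $r_1$ and $t_0\in[-M,M]$ with $\pi([t_0-r_1,t_0+r_1])\ge G_h(2)/2$. The lower bound then gives $v_x(t_0)\ge c>0$ for all $x$.

By (2), $v_x(f(x))\ge c$ almost surely. The upper bound therefore gives $r_2$ with $\pi([f(x)-r_2,f(x)+r_2])\ge c/2$ almost surely. The numbers $r_1,r_2,c$ depend only on $h$. Taking a maximal disjoint family of these intervals, we see that $\pi$ is carried by at most $2/c$ intervals of length $4r_2$.

Shorten to length $2$ every longer gap between them. Since responses differ by at most $2$, no distance between two errors increases, and $\Phi$ does not decrease. A constant shift finishes the proof. □

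## 4 Convergence of the algorithm

In this section we prove Theorem 2, treating the three steps in turn.

Let $x_0\sim\rho_{\mathcal X}$ be independent of the sample, and let $\mathbf K$ be the kernel matrix of $x_0,\dots,x_n$. Put $H=\mathbf K(\mathbf K+n\lambda\,\mathrm{Id})^{-1}$ and $\ell_i=H_{ii}$.

**Lemma 7.** *With $a=2/(2-q)>1$, we have $\Pr\{\ell_0>s\}\le C\tau(\tau^2/s)^a$ for all $s>0$.*

*Proof.* Let $D=\{i:\ell_i>s\}$ and suppose that $k=|D|\ge1$. Let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of $\mathbf K_{DD}$. Every positive definite matrix $P$ satisfies $(P^{-1})_{DD}\succeq(P_{DD})^{-1}$. Taking $P=\mathbf K+n\lambda\,\mathrm{Id}$ gives
$$ks\le\operatorname{tr}H_{DD}\le\sum_r\frac{\sigma_r}{\sigma_r+n\lambda}.$$

Evaluation at the points indexed by $D$ maps $B_1$ onto an ellipsoid with semi-axes $\sqrt{\sigma_r}$. Let $p(v)$ be the number of eigenvalues exceeding $v$. The ellipsoid contains a $p(v)$-dimensional ball of radius $\sqrt v$, so covering it takes at least $2^{p(v)}$ balls of radius $\sqrt v/2$. A uniform cover of $B_1$ with radius $\sqrt{v/(4k)}$ provides such a cover. By (4), $p(v)\le C(k/v)^{q/2}$. Hence
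$$ks\le\int_0^\infty p(v)\frac{n\lambda}{(v+n\lambda)^2}\,dv\le C\Big(\frac k{n\lambda}\Big)^{q/2}.$$
Since $\lambda^{-q/2}/m=\tau^{3-q/2}$, this gives $k/n\le C\tau(\tau^2/s)^a$. By exchangeability, $\Pr\{\ell_0>s\}=\mathbf E[k]/(n+1)$. □

We measure the error of Step 1 by
$$\Lambda(x)=A\sum_{j\le J}j^{-6}\omega_j|\hat c_j(x)-c_j(x)|.$$

**Proposition 8.** *There is a constant $C_1$ such that $\mathbf E\big[(\Lambda(x_0)-C_1\tau)_+\big]\le C\tau^2$.*

*Proof.* The iteration in Step 1 contracts by the factor $1-\lambda/2$ towards the kernel ridge regression solution, whose norm is at most $\lambda^{-1/2}$. By the choice of $T$, the function $g_{T+1}$ is uniformly within $1/m$ of that solution.

For responses $\varphi(y_i)$, the ridge solution at $x_0$ is $\sum_{i=1}^n\alpha_i\varphi(y_i)$, with weights that depend only on the inputs. Block inversion shows that row $0$ of $\mathrm{Id}-H$ is $(1-\ell_0)(1,-\alpha_1,\dots,-\alpha_n)$. On the event $\Omega=\{\ell_0\le\frac12\}$ we thus have $\sum_i\alpha_i^2\le4(H^2)_{00}\le4\ell_0$.

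For $\varphi$ as in (5), write the error of the ridge solution at $x_0$ as $e_\varphi=\xi-b$, where
$$\xi=\sum_i\alpha_i\big(\varphi(y_i)-g_\varphi(x_i)\big),\qquad b=g_\varphi(x_0)-\sum_i\alpha_ig_\varphi(x_i).$$

Let $\mathbf g=(g_\varphi(x_i))_{i=0}^n$. Then $(1-\ell_0)b$ is coordinate $0$ of $(\mathrm{Id}-H)\mathbf g$, the residual vector of the ridge fit to $\mathbf g$. Exchangeability and (5) give
$$\mathbf E[b^21_\Omega]\le\frac4{n+1}\,\mathbf E\min_{g\in\mathcal H_K}\Big\{\sum_{i=0}^n(g-g_\varphi)^2(x_i)+n\lambda\|g\|_K^2\Big\}\le4\mathcal D_0\tau^3.$$
Since $(|b|-\tau)_+\le b^2/\tau$, we get $\mathbf E[(|b|-\tau)_+1_\Omega]\le4\mathcal D_0\tau^2$.

Given the inputs, Hoeffding's inequality bounds the $2p$-th moment of $\xi$ by $C_p\ell_0^p$ on $\Omega$. We use $(|\xi|-\tau)_+\le|\xi|^{2p}/\tau^{2p-1}$ with $p=1$ and with $p=a+1$. Writing $u=\ell_0/\tau^2$ and applying Lemma 7, we obtain
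$$\mathbf E[(|\xi|-\tau)_+1_\Omega]\le C\tau\,\mathbf E\min(u,u^{a+1})\le C\tau^2\Big(\int_0^1(a+1)\,dv+\int_1^\infty v^{-a}dv\Big).$$
Consequently $\mathbf E[(|e_\varphi|-2\tau)_+1_\Omega]\le C\tau^2$.

We apply this to $\varphi_j(y)=\cos(\omega_jy)/j$ and $\psi_j(y)=\sin(\omega_jy)/j$. We have
$$\Lambda(x_0)\le\frac Cm+A\sum_{j\le J}j^{-4}\big(|e_{\varphi_j}|+|e_{\psi_j}|\big)$$
and $1/m\le\tau$, so the claimed bound holds on $\Omega$ for a suitable $C_1$. Outside $\Omega$ we use $\Lambda\le C$, together with $\Pr(\Omega^c)\le C\tau^3$ from Lemma 7. □

Fix a maximizer $f_\circ$, and put $\theta^\circ=\theta(\mu_{f_\circ})$ and
$$\Xi^2=\tau^2+\int(\Lambda-C_1\tau)_+\,d\rho_{\mathcal X}.$$
By Proposition 8, $\mathbf E[\Xi^2]\le C\tau^2$. We extend vectors in $\mathbb C^J$ by zeros. Although $f_\theta(x)$ is discontinuous in $\theta$, the margin condition makes $f_\theta$ stable in $L^1$ at $\theta^\circ$.

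**Lemma 9.** *If $\theta\in\mathbb C^J$ satisfies $|\theta_j|\le Aj^{-6}$ for all $j$, and $r=\|\theta-\theta^\circ\|$, then*
$$\|f_\theta-f_\circ\|_1\le\frac2\kappa r+C\Xi,\qquad\mathcal E(f_\theta)\le C(r^2+\Xi^2).$$

*Proof.* Put
$$U(x,t)=\mathbf E[w_{\mu_{f_\circ}}(Y-t)|X=x]=\text{const}+\operatorname{Re}\sum_{j\ge1}\theta_j^\circ c_j(x)\mathrm e^{-\mathrm i\omega_jt}.$$
The identity $\theta_j\hat c_j-\theta_j^\circ c_j=\theta_j(\hat c_j-c_j)+(\theta_j-\theta_j^\circ)c_j$ shows that $|\partial_t(\hat U_\theta-U)|\le r+\Lambda(x)$. Also $\hat U_\theta(x,f_\theta(x))\ge\hat U_\theta(x,f_\circ(x))-C/m$, because $\hat U_\theta$ is uniformly Lipschitz in $t$. Hence
$$U(x,f_\circ(x))-U(x,f_\theta(x))\le\big(r+\Lambda(x)\big)|f_\theta(x)-f_\circ(x)|+C/m.$$
Let $d=\|f_\theta-f_\circ\|_1$. We integrate, using $\Lambda\le C_1\tau+(\Lambda-C_1\tau)_+$, $|f_\theta-f_\circ|\le2M$ and $1/m\le\tau^2$. Together with (2), this gives
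$$\frac\kappa2d^2\le\Delta_{f_\circ}(f_\theta)\le(r+C_1\tau)d+C\Xi^2.$$
Solving for $d$ proves the first claim. The second follows because $\mathcal E(f_\theta)\le\Delta_{f_\circ}(f_\theta)$ by Lemma 5(i). □

**Proposition 10.** *There is $\gamma\in\Gamma$ with $\mathbf E[\mathcal E(f^\gamma)]\le C(\tau^2+m^{-1/2})$.*

*Proof.* Choose $\gamma$ within $m^{-1/4}$ of $(\theta_1^\circ,\dots,\theta_N^\circ)$. Put $r_s=\|\theta^s-\theta^\circ\|$, $f=f_{\theta^{s-1}}$ and $W_s=W(\hat\mu_s,\mu_f)$. Batch $s$ is independent of $f$, and $W_s$ is the $L^1$ distance between two distribution functions on $I$. Thus $\mathbf E[W_s^2]\le CS/m$.

Split the frequencies into $j\le N$, $N<j\le J$ and $j>J$. Parts (ii) and (iii) of Lemma 5, followed by Lemma 9, give
$$\begin{aligned}r_s&\le m^{-1/4}+CJ^3W_s+\frac\kappa8\|f-f_\circ\|_1+CJ^{-4}\\&\le\frac14r_{s-1}+C\big(m^{-1/4}+\Xi+J^3W_s\big).\end{aligned}$$
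We have $r_0\le C$ and $J^6S/m\le Cm^{-1/2}$. Iterating and using Minkowski's inequality, we obtain $\mathbf E[r_S^2]\le C(\tau^2+m^{-1/2})$. Lemma 9 completes the proof. □

A union bound in Step 3 would lose a logarithmic factor. Inequality (3) removes it. We use the following maximal inequality [20, Lemma 19.33]. For $k$ functions bounded by $b$, with $L^2$ norms at most $v$, the largest deviation of their $n$-sample means from their expectations has expectation at most
$$C\Big(v\sqrt{\frac{\log(1+k)}n}+\frac{b\log(1+k)}n\Big).\tag{9}$$

**Lemma 11.** *Let $\mathcal C\subset\mathcal F_M$ be fixed, with $\log|\mathcal C|\le C\log m$. Let $\hat f\in\mathcal C$ maximize $\Phi(\hat\mu_f)$, where $\hat\mu_f$ is the empirical error law on $n$ independent observations. Then*
$$\mathbf E[\mathcal E(\hat f)]\le3\min_{f\in\mathcal C}\mathcal E(f)+Cm^{-1/2}.$$

*Proof.* Put
$$D(f)=A\sum_{j\ge1}j^{-6}|\chi_j(\hat\mu_f)-\chi_j(\mu_f)|,\qquad Z=\max_{f\in\mathcal C}\big(D(f)-\tfrac12\mathcal E(f)\big)_+.$$
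By (8), $\mathcal E(\hat f)\le\mathcal E(f)+D(f)+D(\hat f)$ for each $f\in\mathcal C$. Hence $\mathcal E(\hat f)\le3\mathcal E(f)+4Z$, and it remains to bound $\mathbf E[Z]$.

Let $\mathcal C_0=\{f\in\mathcal C:\mathcal E(f)\le m^{-1/4}\}$. Each $D(f)$ is bounded, has mean at most $Cm^{-1/2}$, and changes by at most $C/m$ when one observation changes. By McDiarmid's inequality, $\mathcal C\setminus\mathcal C_0$ contributes at most $C|\mathcal C|\exp(-\sqrt m/C)\le Cm^{-1/2}$ to $\mathbf E[Z]$.

For each integer $0\le i\le\frac18\log_2m$, divide the box of Step 2 into cells of diameter $2^{-i}$. Group the members of $\mathcal C_0$ by the cell containing $(\theta_j(\mu_f))_{j\le N}$, and pick one from each group. By (3), this is an $L^1$-net of $\mathcal C_0$ with radius $C2^{-i}$, and the logarithm of its size is at most $C(i+1)$.

Join each $f\in\mathcal C_0$ to the coarsest net through its representatives in the successive nets. A link between $f'$ and $f''$ corresponds to the function $\mathrm e^{\mathrm i\omega_j(y-f'(x))}-\mathrm e^{\mathrm i\omega_j(y-f''(x))}$. It is bounded by $2$ and has $L^2$ norm at most $Cj\|f'-f''\|_1^{1/2}$. Applying (9) at each level, we find
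$$\mathbf E\max_{f\in\mathcal C_0}|\chi_j(\hat\mu_f)-\chi_j(\mu_f)|\le\frac{Cj}{\sqrt m}\Big(\sum_{i\ge0}2^{-i/2}\sqrt{i+1}+m^{-1/16}\sqrt{\log m}\Big)+\frac{C\log^2m}m\le\frac{Cj}{\sqrt m}.$$
Summing against $j^{-6}$ proves the lemma. □

*Proof of Theorem 2.* Apply Lemma 11 conditionally on the first two subsamples, and then use Proposition 10. This gives the rate.

Step 1 costs $O(JTm^2)$ operations. Each of the $O(m^{N/2})$ candidates costs a fixed power of $m$. The integrals and series defining $\theta_j(\hat\mu)$ and $\Phi(\hat\mu)$ can be computed to accuracy $1/m$ at such a cost, by truncation and Riemann sums. These numerical errors add $O(J^2/m)$ to $r_s$ and $O(1/m)$ to the bound of Lemma 11, so they do not affect the rate. The bound on $N$ is part of Lemma 5. □

## 5 Statistical and computational lower bounds

*Proof of Theorem 3.* First consider (R). Take $p\in\mathbb N$, $a,\delta\in(0,\frac12]$ and $\sigma\in\{\pm1\}^p$. Give $x_0=0$ mass $1-a$, and put $Y=0$ there. Give each point $x_i=\frac12+\frac i{2p}$, $1\le i\le p$, mass $a/p$. At $x_i$, let $Y=\pm\frac12$ with probabilities $(1\pm\sigma_i\delta)/2$.

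With $u_i=f(x_i)-f(x_0)$, we have
$$\Phi(\mu_f)=(1-a)^2+\frac{2a(1-a)}p\sum_{i=1}^p\big(U(u_i)+\sigma_i\delta V(u_i)\big)+a^2Z(f),$$
where
$$U(u)=\tfrac12\big(G_h(u-\tfrac12)+G_h(u+\tfrac12)\big),\qquad V(u)=\tfrac12\big(G_h(u-\tfrac12)-G_h(u+\tfrac12)\big).$$
Here $0\le Z(f)\le1$, and $Z(f)$ does not depend on $f$ when $p=1$.

The even function $U$ has a maximizer $u_*\in[0,\frac12]$, and $U(u_*)\ge\frac12$. The odd function $V$ is nonnegative on $[0,\infty)$, and $V(u_*)=U(u_*)-G_h(u_*+\frac12)\ge\frac14$. So the $i$-th summand falls short of its maximum by at least $\delta/4$ whenever $\sigma_iu_i\le0$. All these maxima are attained simultaneously by a function in $\mathcal F_1$.

Flipping one $\sigma_i$ changes the law of the sample by at most $3ma\delta^2/p$ in Kullback–Leibler divergence. If this is at most $\frac12$, the total variation distance is at most $\frac12$. For uniformly random $\sigma$, every estimator then has $\sigma_iu_i\le0$ with probability at least $\frac14$. Its average excess is therefore at least
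$$a\delta/16-a^2,$$
and the last term can be omitted when $p=1$. We use two choices of parameters:

- $p=1$, $a=\frac12$ and $\delta=(4m)^{-1/2}$, which gives the bound $m^{-1/2}/64$;
- $\delta=\tau$, $a=\tau/32$ and $p=\lceil m\tau^3\rceil$, which gives the bound $\tau^2/1024$.

It remains to verify (5). Take a smooth function of bounded norm that equals $\varphi(0)$ at $0$ and $\frac12(\varphi(\frac12)+\varphi(-\frac12))$ on $[\frac12,1]$. Its squared $L^2_{\rho_{\mathcal X}}$ distance from $g_\varphi$ is at most $a\delta^2$. Adding $p$ disjoint bumps of height at most $\delta$ and width of order $1/p$ gives an exact interpolant with squared norm at most $C(1+\delta^2p^{2/q})$. This settles the first choice. For the second, the left side of (5) is at most
$$C\lambda+C\min\{\tau^3,\lambda\tau^2p^{2/q}\}\le C\lambda+C\lambda^\beta\tau^{3-\beta}p^{2\beta/q}\le C\lambda^\beta.$$

For (R$_0$), add to $Y$ an independent variable with a fixed smooth, even, unimodal density $p_0$ supported in $[-\frac18,\frac18]$. Then $\int p_E^2$ is a constant multiple of criterion (R) for the original response, with window proportional to $p_0*p_0$. This window is even and unimodal, and it vanishes at $\frac12$. The divergences do not increase, and (5) is verified with $\varphi*p_0$ in place of $\varphi$. So the same proof applies. □

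A binary constraint satisfaction problem (2-CSP) consists of a graph, an alphabet $\{0,\dots,d-1\}$, and a set of allowed pairs of labels for each edge. We use two consequences of ETH.

- There is $\alpha>0$ such that, for every large even $v$, 2-CSP on 3-regular simple graphs with $v$ vertices cannot be solved in time $O(d^{\alpha v/\log v})$. This is Marx's theorem [16], in the form given in [13, Theorem 1.5].
- Three-colouring of graphs with $k$ edges cannot be solved in time $2^{o(k)}$ [12].

*Proof of Theorem 4.* The notation in this proof is local. Take a 2-CSP on a simple graph with $k$ edges and no isolated vertices. We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $kd$.

*An integer problem.* Introduce $R\le3k$ variables $S_r\in\{0,\dots,D\}$, where $D=d^2$, one for each vertex and each edge. Call $i+dj$ allowed for an edge if the pair $(i,j)$ is allowed. Put
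$$\Psi(S)=-\sum_{e=uv}(S_e-S_u-dS_v)^2-\sum_e1\{S_e\text{ is not allowed}\}-\sum_u1\{S_u\ge d\}.$$
This function has integer values, and its maximum is $0$ exactly when the instance is satisfiable. Expand it as
$$\Psi(S)=\sum_r\varphi_r(S_r)+\sum_{\pi=(r,r')\in P}\beta_\pi S_rS_{r'},$$
where $|P|\le3k$, $r\ne r'$ in each pair, and $|\varphi_r|,|\beta_\pi|\le\mathrm{poly}$.

*The distribution.* Let $\Delta=1/(60k)$ and $a_r=r\Delta$ for $1\le r\le R$. For each $\pi=(r,r')\in P$, choose a positive multiple $z_\pi$ of $\Delta$ so that all the sites
$$0,\qquad\pm a_r,\qquad z_\pi,\qquad z_\pi+a_r,\qquad z_\pi+\operatorname{sgn}(\beta_\pi)a_{r'}$$
are distinct. Each choice excludes at most $45k+3$ multiples, so a greedy choice keeps all sites in $[-1,1]$.

The inputs are points $x_{r,l}$, with $1\le r\le R$ and $1\le l\le D$, each of mass $\gamma$. One more point $x_0$ carries the remaining mass, and $Y=0$ there. At $x_{r,l}$ the response has two heavy atoms, at $0$ and $a_r$, with weights $b_r-\gamma c_{r,l}$ and $b_r+\gamma c_{r,l}$. In addition, each $\pi=(r,r')$ contributes light atoms:

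- at every $x_{r,l}$, an atom of weight $\eta|\beta_\pi|$ at $z_\pi+a_r$;
- at every $x_{r',l}$, an atom of weight $\eta/2$, placed at $z_\pi+a_{r'}$ if $\beta_\pi>0$ and at $z_\pi$ if $\beta_\pi<0$.

Choose $\eta=1/\mathrm{poly}$ so that the light atoms at each input weigh at most $0.1$ in total and $\eta^2|\varphi_r|\le0.1$. Normalization then fixes $b_r\ge0.45$. The numbers $|c_{r,l}|\le\mathrm{poly}$ are chosen below, and then $\gamma=1/\mathrm{poly}$ is taken small enough.

*Binary predictors.* For $s\in\{0,1\}^{R\times D}$, put $f_s(x_0)=0$, $f_s(x_{r,l})=s_{r,l}a_r$ and $S_r=\sum_ls_{r,l}$. The law $\mu_{f_s}$ is carried by the sites above, with the following masses.

- At $0$ the mass is $m_0+\gamma^2\sum_{r,l}(2s_{r,l}-1)c_{r,l}$, where $m_0=1-O(\gamma\,\mathrm{poly})$ does not depend on $s$.
- At $-a_r$ and $a_r$ the masses are $\gamma b_rS_r$ and $\gamma b_r(D-S_r)$, up to $O(\gamma^2\mathrm{poly})$.
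- At $z_\pi$ the mass is $\gamma\eta(|\beta_\pi|S_r+\frac12S_{r'})$, with $D-S_{r'}$ in place of $S_{r'}$ if $\beta_\pi<0$.
- At every other site the mass is $\gamma$ times an affine function of one variable $S_r$.

Let $V(s)$ be the sum of the squares of these masses. Then
$$V(s)=\text{const}+\gamma^2\Big(\sum_rq_r(S_r)+\eta^2\sum_\pi\beta_\pi S_rS_{r'}+4\sum_{r,l}s_{r,l}c_{r,l}\Big)+O(\gamma^3\mathrm{poly}).$$
Each $q_r$ is a quadratic polynomial with leading coefficient at least $2b_r^2$, and it depends on neither $c$ nor $\gamma$. Its second differences are at least $0.81$, so $\psi_r=\eta^2\varphi_r-q_r$ is concave on $\{0,\dots,D\}$.

Define $4c_{r,l}=\psi_r(l)-\psi_r(l-1)$. These numbers decrease in $l$, so $4\sum_ls_{r,l}c_{r,l}\le\psi_r(S_r)-\psi_r(0)$. Therefore
$$V(s)\le V_0+\gamma^2\eta^2\Psi(S)+O(\gamma^3\mathrm{poly})\tag{10}$$
for a constant $V_0$. Equality holds, up to the same error, if the ones precede the zeros in each row of $s$. Since $\Phi(\mu_{f_s})\ge V(s)$, it follows that
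$$\Phi^*\ge V_0+\gamma^2\eta^2\max\Psi-O(\gamma^3\mathrm{poly}).\tag{11}$$

*Rounding.* Suppose that
$$G_h(\Delta/4)\le\gamma^3,\tag{12}$$
and let $\mathcal E(f)\le\varepsilon=\gamma^3$. We claim that each $t=f(x_{r,l})-f(x_0)$ lies within $\Delta/4$ of $0$ or $a_r$. Otherwise $\mathbf E[G_h(Y-t)|X=x_{r,l}]\le0.1+\gamma^3$, whereas this expectation is at least $0.44$ at $t=0$. Resetting $f(x_{r,l})$ to $f(x_0)$ would then gain at least $\gamma/2$ from the pairs involving $x_0$, and lose at most $2\gamma^2RD$ from the other pairs. This contradicts $\mathcal E(f)\le\gamma^3$.

Thus $f-f(x_0)$ rounds to some $f_s$. Atoms that $f_s$ places at distinct sites are at least $\Delta/2$ apart under $f$, so $\Phi(\mu_f)\le V(s)+\gamma^3$. By (10) and (11),
$$\Psi(S)\ge\max\Psi-O(\gamma\,\mathrm{poly}).$$
For small $\gamma$, integrality forces $\Psi(S)=\max\Psi$. So, under (12), solving one instance with $\mathfrak s\le\mathrm{poly}$ decides the 2-CSP.

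*Conclusion.* If $G_1$ vanishes on $[u_0,\infty)$, then (12) holds for every $d$ as soon as $k\le1/(240u_0h)$. For fixed small $h$, take 3-regular graphs of the largest size that this permits. They have $v\asymp1/h$ vertices, and $\mathfrak s=O(d^{C})$ with an absolute exponent $C$. Marx's bound gives (a).

For (b), we may assume that $\delta$ is rational. Take three-colouring, so that $d=3$, and put $h=1/\lceil k^{1+\delta}\rceil$. Since $G_1$ is a Schwartz function, (12) holds for large $k$. An algorithm as in (b) would decide three-colouring in time $\exp(O(k^{1-\delta^2}))$, contradicting ETH. □
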